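# Rectangles versus Points: The Space Complexity of Large Moments and Maximum Depth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how the space needed to aggregate a stream of axis-aligned rectangles in $[\Delta]^d$ depends on the number $m$ of rectangles present at its end. For the frequency moment $F_k$, $k>2$, earlier bounds are polynomial in the volume $\Delta^d$. We show that in fixed dimension $m^{1-2/k}$ bits suffice up to polylogarithmic factors, as for $m$ points, even with negative weights.

In high dimension this is false for streams that contain deletions and may be much longer than $m$. With negative weights, an extra factor $2^{\Omega(d)}$ is necessary for $d$ up to a small multiple of $\log m$. With positive weights and $d=\Theta(\log^2m)$, the exponent of $m$ is at least $1-4/(3k-2)$, which exceeds $1-2/k$, and at most $1-1/(k-1)$. For $\alpha$-approximating the maximum depth under positive weights we determine both exponents. The space is essentially $m/\alpha^2$ in fixed dimension and $m/\alpha$ in dimension $\Theta(\log^2 m)$.

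**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory

**Keywords:** rectangle streams, frequency moments, maximum depth, Haar basis, lower bounds

## 1. INTRODUCTION

A spatial database usually holds far fewer objects than its coordinate system has points. A map with a billion rectangles may use 32-bit coordinates, and so live on a grid of $2^{64}$ points. A summary of such data is useful only if it is smaller than the list of rectangles.

Tirthapura and Woodruff [25] showed how to estimate frequency moments of a rectangle stream without visiting each point of each rectangle. For $k>2$ they use about $\Delta^{d(1-2/k)}$ bits. This is the best bound in terms of $\Delta$, since the stream could list the grid point by point. On the map above, however, it is worse than storing the input once $k\ge4$. Streams of points have no such problem, because $m$ points can be summarized in about $m^{1-2/k}$ bits on a grid of any size.

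*Do $m$ rectangles need more space than $m$ points?* We show that the answer depends on the dimension.

### 1.1 Problem Definition

Let $\Delta\ge2$ be a power of two, and let $k>2$ be a real constant. A stream has at most $\ell$ items $(R,w)$, where $R\subseteq[\Delta]^d$ is an axis-aligned rectangle and $w$ is an integer with $1\le|w|\le W$. Let $v(x)$ be the total weight of the items whose rectangle contains $x$. Then $F_k=\|v\|_k^k$, and the *maximum depth* is $\|v\|_\infty$. An $\alpha$-approximation of the depth is a number in $[\|v\|_\infty,\alpha\|v\|_\infty]$.

The algorithm is given a bound $m\le\ell$, in one of two models.

- In a **signed stream** the items are arbitrary, and at most $m$ rectangles have nonzero net weight at the end.
- In a **positive stream** each item $(R,w)$ with $w<0$ deletes an earlier item $(R,-w)$ that is still present. At most $m$ items remain at the end, counted with multiplicity.

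Every positive stream is a signed stream, and so is every stream of $m$ items in the model of [25]. Algorithms make one pass and succeed with probability $2/3$. The notation $O^*(\cdot)$ hides a factor $(\varepsilon^{-1}d\log(\ell\Delta W))^{O(1)}$. Logarithms are base two, and
$$\Lambda=(1+\log\Delta)^d .$$

### 1.2 Our Results

#### 1.2.1 Frequency Moments

- **Fixed dimension.** On signed streams, $F_k$ can be $(1\pm\varepsilon)$-approximated in $O^*(\Lambda^4m^{1-2/k})$ bits, with $O^*(\Lambda^2)$ time per item (Theorem 5). For constant $d$ and $m\le\Delta^d$, this matches the lower bound for points [6, 9] up to $O^*(1)$ factors. The best earlier bound we know is $O^*(\min\{m,\Delta^{d(1-2/k)}\})$.

- **An exponential dependence on $d$ is necessary.** For some $c=c(k)>0$, if $d\le c\log m$ and $\Delta\ge m$, then signed streams of length $\mathrm{poly}(m)$ require $\Omega(2^{cd}m^{1-2/k})$ bits (Theorem 12).

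- **High dimension.** On positive streams, $O^*(m^{1-1/(k-1)})$ bits suffice in every dimension (Theorem 8). For $d=\Theta(\log^2m)$, positive streams of length $2^{O(\log^2m)}$ require $\Omega(m^{1-1/\kappa})$ bits (Theorem 13), where
$$\kappa=\max_{f\in\{2,3,\dots\}}\Big(k-\frac{k+f}{2\log(f+2)}\Big).\tag{1}$$

Taking $f=2$ gives $\kappa\ge(3k-2)/4>k/2$. So rectangles are polynomially harder than points for every $k>2$. For $F_3$, the exponent rises from $1/3$ to a value in $[3/7,1/2]$. Taking $f=\lceil k\rceil$ gives $\kappa=k-O(k/\log k)$, so both of our high-dimensional exponents are $1-(1+o(1))/k$ as $k\to\infty$.

#### 1.2.2 Maximum Depth

- On signed streams, an $\alpha$-approximation with $\alpha\le\sqrt m$ takes $O^*(\Lambda^4m/\alpha^2)$ bits (Theorem 6). Points already require $\Omega(m/\alpha^2)$ bits when $m\le\Delta^d$ [6, 9].
- On positive streams, $O^*(m/\alpha)$ bits suffice in every dimension, for $\alpha\le m$ (Theorem 9).
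- For each constant $\eta>0$ and $d=\Theta(\log^2m)$, positive streams of length $2^{O(\log^2m)}$ require $\Omega(m/(\alpha\log^2m)^{1+\eta})$ bits (Theorem 14).

**Extensions and limits:** Theorem 8 holds for any sets with short descriptions, and in that generality its exponent is optimal (Theorem 15). For high-dimensional rectangles, the exact exponent of $F_k$ remains open. Theorems 8 and 9 bound space only, not time.

Our lower bounds use streams that hold many more than $m$ rectangles before the deletions. A linear sketch cannot tell such a stream from the list of its survivors. The bounds therefore also apply, up to the length of a counter, to linear sketches on streams of $m$ items. We do not prove them for general algorithms on such short streams.

### 1.3 Our Techniques

A rectangle has few nonzero Haar coefficients, so $v$ is sparse in the Haar basis. The $\ell_k$ norms of the coefficients determine $F_k$ only up to polylogarithmic factors. To reach $1\pm\varepsilon$, we subsample the grid and sketch only the coefficients whose support meets the sample. These are small enough, and few enough, for us to reconstruct $v$ approximately at every sampled point.

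For the lower bounds we hide a random signal among $m$ random rectangles. We show that detecting it takes $\Omega(m/K)$ bits, where $K$ measures the largest eigenvalue of its second-moment matrix. A point of weight $t$ has $K=t^2$. We seek distinct rectangles that reach depth $t$ and have $K$ closer to $t$.

To build them, we divide the coordinates into blocks. We take rectangles through a hidden point and displace each one in a random set of blocks. Those displaced in an even number of blocks pile up at the hidden point, and those displaced in an odd number do not. A Fourier character can see this parity only if it involves every block. Such a character averages to zero on almost every rectangle.

### 1.4 Other Approaches

The endpoints of $m$ rectangles cut the grid into $O(m)^d$ cells. Even if these cells were known in advance, treating them as points would give the exponent $d(1-2/k)$. Splitting each rectangle into dyadic pieces preserves sparsity, but pieces of different shapes can cancel, so their weights are not bounded in terms of $\|v\|_k$. Haar coefficients are.

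For the lower bound one might simply plant $t$ random rectangles through a common point. They tend to agree on most coordinates, so hashing on a few coordinates collects many of them in one counter. The parity construction removes this correlation.

### 1.5 Related Work

The closest work is [25]. Li, Lin, Woodruff and Zhang [21] extend it to large approximation factors, again with space polynomial in $\Delta^d$. Work on more general set streams treats $F_0$ [7, 22] and $0<k<1$ [5]. Geometric clique problems in streams are studied in [8]. A polynomial lower bound for high-dimensional dynamic streams is known for the diameter [19].

Our estimator combines subsampling [17] with precision and priority sampling [3, 12]. Haar wavelets have been used for range sums in streams [15, 23]. The exponent $1-1/(k-1)$ appeared in early, since improved, algorithms for points [11, 14].

Lemma 10 builds on the Hellinger-distance method of [6] and its connection with Poincaré inequalities [2, 4]. Uniform masks and Fourier analysis are used in [16]. Hiding a solution behind a parity is familiar from planted constraint satisfaction [13].

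**Paper Overview:** Section 2 reduces $F_k$ to estimating $v$ on random subsets. Sections 3 and 4 give the algorithms, and Section 5 gives the lower bounds.

## 2. FROM POINT ESTIMATES TO $F_k$

**Fact 1.** *For a uniformly random matrix $A$ and vector $b$ over $GF(2)$, the values $Ax+b$ are uniform and pairwise independent.*

**Fact 2.** *Let an integer vector $a$ receive additive updates. The following can be computed with failure probability $\delta$. All bounds omit factors polylogarithmic in $1/\delta$, the dimension, and the size of the entries.*

*(a) [10, 20] A vector $\hat a$ with $O(\gamma^{-2})$ nonzero entries and $\|\hat a-a\|_\infty\le\gamma\|a\|_2$. The space and decoding time are $O(\gamma^{-2})$, and the update time is $O(1)$. We call this structure CountSketch$(\gamma)$.*

*(b) [1] A number in $[\|a\|_2,2\|a\|_2]$, in space $O(1)$.*

*(c) (see [18]) The vector $a$ itself, in space $O(s)$, if it has at most $s$ nonzero entries.*

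*(d) [18] A random index, equal to $i$ with probability $(1\pm\varepsilon)|a_i|/\|a\|_1$ up to total variation distance $\delta$, in space $\mathrm{poly}(1/\varepsilon)$.*

We always choose $\delta$ so that all sketches succeed together with probability $0.99$. Our algorithms return $0$ when $v=0$, so assume $v\ne0$. Also assume $\varepsilon<1/10$.

Let $r$ be an even integer that is a large constant times $\varepsilon^{-2}$, and let $D=\lceil\log(100\Delta^d/\varepsilon)\rceil$. View grid points as bit strings. For each $i\in[r]$, choose an independent map $A_ix+b_i$ with $D$ output bits. Read its value as an integer, and put
$$u_i(x)=\frac{1+(A_ix+b_i)}{2^D},\qquad S_{ij}=\{x:u_i(x)\le2^{-j}\},\qquad \beta_j=2^{-j/k}\|v\|_k$$
for $0\le j\le D$. The set $S_{ij}$ is defined by $j$ linear equations over $GF(2)$, and it contains each point with probability $2^{-j}$.

**Lemma 3.** *With probability $0.9$ the following holds. Let $\hat v_{ij}$ be any functions satisfying*
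$$|\hat v_{ij}(x)-v(x)|\le\varepsilon|v(x)|+\varepsilon\beta_j\qquad\text{for all }x\in S_{ij}.\tag{2}$$
*Give each pair $(i,x)$ the score $|\hat v_{ij}(x)|/u_i(x)^{1/k}$, where $j$ is the largest index with $x\in S_{ij}$. Then the $(r/2)$-th largest score is $(1\pm O(\varepsilon))(2F_k)^{1/k}$.*

*Proof.* For $\theta\ge F_k$, count the pairs with $|v(x)|^k\ge\theta u_i(x)$. The mean of this count is within $r\Delta^d2^{-D}\le\varepsilon r/100$ of $rF_k/\theta$. By pairwise independence, its variance is at most $r$. By Chebyshev's inequality, with probability $0.9$ the count is above $r/2$ at $\theta=2(1-\varepsilon)F_k$ and below $r/2$ at $\theta=2(1+\varepsilon)F_k$. This proves the claim for the exact scores $z=|v(x)|/u_i(x)^{1/k}$.

Since $u_i(x)>2^{-j-1}$, condition (2) moves a score $z$ by at most $\varepsilon z+2\varepsilon\|v\|_k$. The same bound then holds for each order statistic. ∎

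## 3. FIXED DIMENSION

The Haar basis on $[\Delta]$ consists of the constant function $1$, of level $0$, and one function for each dyadic interval of length $2^l$ with $l\ge1$. That function has level $l$. It is $1$ on the left half of the interval, $-1$ on the right half, and $0$ elsewhere.

Products of $d$ such functions form an orthogonal basis on $[\Delta]^d$. The *type* $\tau$ of a product is its vector of levels, so there are $\Lambda$ types. The supports of the functions of one type partition the grid into dyadic rectangles, which we call *cells*. Write $h_{\tau,Q}$ for the function of type $\tau$ with cell $Q$. Then
$$v=\sum_\tau\sum_Qa_\tau(Q)\,h_{\tau,Q},\qquad a_\tau(Q)=\frac{\langle v,h_{\tau,Q}\rangle}{|Q|}.\tag{3}$$
The coefficients are multiples of $\Delta^{-d}$, so Fact 2 applies to them.

**Lemma 4.** *For each type $\tau$, an item changes at most $2^d$ entries of $a_\tau$. At the end of a signed stream, $a_\tau$ has at most $2^dm$ nonzero entries. Moreover, $\sum_Q|Q||a_\tau(Q)|^k\le F_k$ and $\|a_\tau\|_\infty\le\|v\|_\infty$.*

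*Proof.* An interval is orthogonal to a nonconstant Haar function unless the support of that function contains one of its endpoints. This leaves at most two choices per coordinate. The second claim follows by linearity. Finally, $|a_\tau(Q)|$ is at most the average of $|v|$ on $Q$, and Jensen's inequality gives the rest. ∎

Set
$$\Gamma=100r(D+1)\Lambda,\qquad H=\Gamma(\Lambda/\varepsilon)^k,\qquad \gamma=\frac{\varepsilon}{\Lambda\,\Gamma^{1/k}(2^dm)^{1/2-1/k}}.$$
Call a cell $Q$ *retained* for $(i,j)$ if $1\le|Q\cap S_{ij}|\le H$. This does not depend on the stream. For each $(i,j,\tau)$, we maintain CountSketch$(\gamma)$ of the restriction $a_{ij\tau}$ of $a_\tau$ to the retained cells. We define $\hat v_{ij}$ by (3), using the decoded coefficient for each retained cell and $0$ for all other cells.

By Lemma 4, the sum $\sum_Q|Q\cap S_{ij}||a_\tau(Q)|^k$ has expectation at most $\beta_j^k$. By Markov's inequality and a union bound, with probability $0.99$,
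$$\sum_Q|Q\cap S_{ij}|\,|a_\tau(Q)|^k\le\Gamma\beta_j^k\qquad\text{for all }i,j,\tau.\tag{4}$$

Fix $x\in S_{ij}$ and a type $\tau$, and let $Q$ be the cell containing $x$. If $Q$ is not retained, then $|Q\cap S_{ij}|>H$, and (4) gives $|a_\tau(Q)|\le\varepsilon\beta_j/\Lambda$. If $Q$ is retained, then by Hölder's inequality and (4) its coefficient is decoded with error at most
$$\gamma\|a_{ij\tau}\|_2\le\gamma(2^dm)^{1/2-1/k}\|a_{ij\tau}\|_k\le\varepsilon\beta_j/\Lambda .$$
Summing over the $\Lambda$ types proves (2).

**Rectangle-Efficiency:** A cell is obtained by fixing some bits of $x$, so $Q\cap S_{ij}$ is the solution set of a linear system. As in [25], Gaussian elimination counts the solutions in $O^*(1)$ time. An item touches at most $2^d\Lambda\le\Lambda^2$ cells, and each change is a product of $d$ one-dimensional inner products.

The space is $O^*(\Lambda\gamma^{-2})=O^*(\Lambda^4m^{1-2/k})$. At the end, $\hat v_{ij}$ is nonzero on at most $O(\Lambda H\gamma^{-2})$ points of $S_{ij}$, which we list by solving the same systems. Applying Lemma 3 and rescaling $\varepsilon$ gives the following.

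**Theorem 5.** *On signed streams, $F_k$ can be $(1\pm\varepsilon)$-approximated using $O^*(\Lambda^4m^{1-2/k})$ bits, $O^*(\Lambda^2)$ time per item, and $O^*(\Lambda^{O(1)}m^{1-2/k})$ time to report the answer.*

**Theorem 6.** *On signed streams, for $1\le\alpha\le\sqrt m$, the maximum depth can be $\alpha$-approximated using $O^*(\Lambda^4m/\alpha^2)$ bits.*

*Proof.* The vector $a$ of all Haar coefficients has at most $\Lambda^2m$ nonzero entries, and $\|a\|_\infty\le\|v\|_\infty\le\Lambda\|a\|_\infty$. If $\alpha<2\Lambda$, recover $a$ exactly.

Otherwise, run CountSketch$(\gamma)$ with $\gamma=\alpha/(6\Lambda^2\sqrt m)$, and compute $E\in[\|a\|_2,2\|a\|_2]$. Output $\Lambda(\|\hat a\|_\infty+\gamma E)$. This is at least $\Lambda\|a\|_\infty\ge\|v\|_\infty$. It is at most $\Lambda(1+3\gamma\Lambda\sqrt m)\|a\|_\infty\le\alpha\|v\|_\infty$. ∎

## 4. POSITIVE STREAMS IN ANY DIMENSION

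Put an item in *class* $c$ if $2^c\le|w|<2^{c+1}$. There are $J=O^*(1)$ classes, and a deletion has the same class as the item it deletes. Let $v_c$ be the contribution of class $c$ to $v$. Then $0\le v_c\le v$, and every nonzero value of $v_c$ is at least $2^c$.

**Lemma 7.** *For $1\le t\le m$, one can use $O^*(m/t)$ bits to obtain functions $\tilde v_c$ such that, with probability $0.98$,*
$$|\tilde v_c(x)-v_c(x)|\le\varepsilon v_c(x)+2^ct\qquad\text{for all }c\text{ and }x.$$

*Proof.* Count the number $m_c\le m$ of surviving items of class $c$. Draw $s$ independent samples from them by applying Fact 2(d), with error $\varepsilon/2$, to their multiplicities. Let $\tilde v_c(x)$ be $m_c/s$ times the total weight of the samples containing $x$.

This is a sum of independent terms in $[0,2^{c+1}m/s]$, with mean $(1\pm\varepsilon/2)v_c(x)$. By a Chernoff bound, the claimed inequality fails with probability at most $2\exp(-\Omega(\varepsilon ts/m))$. Take $s=O(\varepsilon^{-1}(m/t)\log(J\Delta^d))$ and apply a union bound. ∎

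**Theorem 8.** *On positive streams, $F_k$ can be $(1\pm\varepsilon)$-approximated using $O^*(m^{1-1/(k-1)})$ bits.*

*Proof.* Apply Lemma 7 with $t=m^{1/(k-1)}$. Put
$$\Gamma=100r(D+1),\qquad\gamma^{-1}=2\sqrt\Gamma\,(J/\varepsilon)^{k/2}\,t^{k/2-1}.$$
For each $(c,i,j)$, maintain CountSketch$(\gamma)$ of $v_c$ restricted to $S_{ij}$, together with the estimate $E_{cij}$ of its $\ell_2$ norm from Fact 2(b). An update enumerates the points of its rectangle. The space is $O^*(m/t+t^{k-2})$, as claimed.

By Markov's inequality, with probability $0.99$ we have $\sum_{x\in S_{ij}}v(x)^k\le\Gamma\beta_j^k$ for all $i,j$. Since $v_c(x)^2\le2^{-c(k-2)}v(x)^k$, it follows that
$$E_{cij}\le2\sqrt\Gamma\,\beta_j\,(\beta_j/2^c)^{k/2-1}.$$

To estimate $v_c$ on $S_{ij}$, use $\tilde v_c$ if $2^ct\le\gamma E_{cij}$, and use the CountSketch otherwise. The error is at most $\varepsilon v_c(x)+\min\{2^ct,\gamma E_{cij}\}$.

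This minimum is at most $\varepsilon\beta_j/J$. Indeed, if $2^ct>\varepsilon\beta_j/J$, then $\beta_j/2^c<Jt/\varepsilon$, and the last display gives $\gamma E_{cij}\le\varepsilon\beta_j/J$. Summing over classes gives (2), and Lemma 3 applies. ∎

This proof needs only that each set has an $O^*(1)$-bit description from which membership can be tested in $O^*(1)$ space.

**Theorem 9.** *On positive streams, for $1\le\alpha\le m$, the maximum depth can be $\alpha$-approximated using $O^*(m/\alpha)$ bits.*

*Proof.* If $\alpha<7J$, recover all surviving items. Otherwise apply Lemma 7 with $t=\alpha/(7J)$ and constant $\varepsilon$. A nonempty class has $\|v_c\|_\infty\ge2^c$. Hence $2(\|\tilde v_c\|_\infty+2^ct)$ lies between $\|v_c\|_\infty$ and $7t\|v_c\|_\infty$. Output the sum of these numbers over the nonempty classes. ∎

## 5. LOWER BOUNDS

We assume that $m$ is large, and we allow the algorithm free read-only random bits. Our instances have at most $3m$ survivors, which affects only constants.

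Let $\mathcal F$ be a family of $M\ge2m$ sets. For $Y\in\mathbb Z^{\mathcal F}$, write $v_Y=\sum_RY_R\mathbf 1_R$. For $\xi\in\mathbb R^{\mathcal F}$, write $\overline{\xi^2}=M^{-1}\sum_R\xi_R^2$. The *noise* $Z\in\{0,1\}^{\mathcal F}$ has independent entries of mean $p=m/M\le1/2$.

**Lemma 10.** *Let $(Y^0,Y^1)$ be a random pair of vectors in $\mathbb Z^{\mathcal F}$, independent of $Z$, each of $\ell_1$ norm at most $m$. Suppose that*
$$\mathbf E\langle\xi,Y^1-Y^0\rangle^2\le K\,\overline{\xi^2}\qquad\text{for all }\xi\in\mathbb R^{\mathcal F}.\tag{5}$$
*Suppose also that there is a threshold such that each of the following has probability at least $0.9$: all correct answers for $v_{Z+Y^0}$ lie below it, and all correct answers for $v_{Z+Y^1}$ lie above it.*

*Then every algorithm for signed streams of length $O(mM)$ uses $\Omega(m/K)$ bits. If $Y^0,Y^1\ge0$, the same holds for positive streams.*

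*Proof.* Let the algorithm use $s$ bits, and let $P=200m$. In experiment $a\in\{0,1\}$, Alice receives a uniform $U\in\{0,\dots,P-1\}^{\mathcal F}$. Bob receives $B=(U-Z-Y^a)\bmod P$, which is uniform and independent of $(Z,Y^0,Y^1)$.

Alice feeds the algorithm $U_R$ items $(R,1)$ for each $R$, and sends its state. Bob continues with $B_R$ items $(R,-1)$ for each $R$. Some coordinate wraps around with probability at most $\mathbf E\|Z+Y^a\|_1/P\le0.01$. If none does, the net weights are $Z+Y^a$, and the stream is positive when $Y^a\ge0$. Also, $\|Z\|_1\le2m$ with probability $0.99$. So Bob identifies $a$ with probability at least $0.88\cdot\frac23>0.58$.

We can therefore fix the random bits so that the message is a function $\psi(U)$, and the two laws of $(B,\psi(U))$ have total variation distance at least $0.16$.

For $y\in\mathbb Z_P^{\mathcal F}$, let $g(y)$ be the entrywise square root of the law of $\psi(y+Z)$. For $X\in\mathbb Z^{\mathcal F}$, put
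$$\mathcal E(X)=\mathbf E_B\|g(B+X)-g(B)\|_2^2 .$$
Total variation distance is jointly convex, and it is at most the Euclidean distance between square roots. Hence
$$0.16^2\le\mathbf E\,\mathcal E(Y^1-Y^0).\tag{6}$$

We first bound $\mathcal E$ on the unit vectors $e_R$. Let $\Pi_0$ and $\Pi_1$ be the laws of $\psi(B+Z)$ given $B$, conditioned on $Z_R=0$ and $Z_R=1$ respectively. Let $\Pi=(1-p)\Pi_0+p\Pi_1$. Relative entropy, in nats, is at least the squared distance between square roots. So
$$I(Z_R;\psi(B+Z)\mid B)\ge p\,\mathbf E\Big[\|\sqrt{\Pi_0}-\sqrt\Pi\|_2^2+\|\sqrt{\Pi_1}-\sqrt\Pi\|_2^2\Big]\ge\frac p2\,\mathbf E\|\sqrt{\Pi_0}-\sqrt{\Pi_1}\|_2^2\ge\frac p2\,\mathcal E(e_R).$$
The last step averages over $Z_R$, using joint convexity of the squared Hellinger distance and the uniformity of $B$. The $Z_R$ are independent, so these mutual informations sum to at most $s$. Therefore
$$\sum_R\mathcal E(e_R)\le2s/p.\tag{7}$$

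Now expand $g$ in the characters $y\mapsto e^{\mathrm i\langle\xi,y\rangle}$ of $\mathbb Z_P^{\mathcal F}$, taking $\xi\in(-\pi,\pi]^{\mathcal F}$. By Parseval's identity,
$$\mathcal E(X)=\sum_\xi\|\hat g(\xi)\|_2^2\,|e^{\mathrm i\langle\xi,X\rangle}-1|^2.$$
We have $|e^{\mathrm i\theta}-1|\le|\theta|$ for all real $\theta$, and $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$. By (5) and (7),
$$\mathbf E\,\mathcal E(Y^1-Y^0)\le\frac KM\sum_\xi\|\hat g(\xi)\|_2^2\sum_R\xi_R^2\le\frac{\pi^2K}{4M}\sum_R\mathcal E(e_R)\le\frac{5Ks}m .$$
Comparing with (6) proves the lemma. ∎

### 5.1 Rectangles with a Hidden Parity

The universe is $\mathcal U=[2m]\times(\{0,1\}^b)^n$. It has one long coordinate and $n$ *blocks* of $b$ binary coordinates. Writing the long coordinate in binary places $\mathcal U$ in a Boolean cube of dimension $nb+O(\log m)$.

Let $\mathcal F$ consist of all rectangles that leave exactly $f$ coordinates free in each block and fix all other coordinates. Each has volume $q=2^{fn}$, and $2m\le M\le2m\cdot3^{nb}$. By symmetry, $\mathbf E\,v_Z(y)=mq/|\mathcal U|\le1/2$ for each $y\in\mathcal U$.

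Let $\rho$ be a distribution on $\{0,1\}^b$. Choose a uniform *hidden point* $x=(x_0,x_1,\dots,x_n)\in\mathcal U$. A *draw* produces a sign $\sigma$ and a rectangle $R\in\mathcal F$ as follows.

1. For each block $i$, independently choose a uniform sign $\sigma_i$, a shift $z_i\sim\rho$, and a uniform set $F_i$ of $f$ coordinates.
2. Put $y_i=x_i$ if $\sigma_i=1$, and $y_i=x_i\oplus z_i$ otherwise.
3. Let $R$ be the rectangle through $(x_0,y_1,\dots,y_n)$ with free coordinates $F=\bigcup_iF_i$. Let $\sigma=\prod_i\sigma_i$.

Make $T$ draws, independently given $x$. Let $Y^+$ and $Y^-$ record the multiplicities of the rectangles drawn with each sign. Define
$$\lambda=\max_{S\subseteq[b]}\Big(\frac{1-\hat\rho(S)}2\Big)^2\Pr[F_1\cap S=\emptyset],\qquad\hat\rho(S)=\mathbf E_{z\sim\rho}(-1)^{\sum_{j\in S}z_j}.$$

**Lemma 11.** *If $T\le\lambda^{-n}$, then $\mathbf E\langle\xi,Y^+-Y^-\rangle^2\le2T\,\overline{\xi^2}$ for all $\xi$.*

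*Proof.* Each drawn rectangle is marginally uniform on $\mathcal F$. With $\phi(x)=\mathbf E[\sigma\xi_R\mid x]$, expanding the square gives
$$\mathbf E\langle\xi,Y^+-Y^-\rangle^2=T\,\overline{\xi^2}+T(T-1)\,\mathbf E\,\phi(x)^2 .$$

Fix $x_0$. Let $\xi_F(y)$ be the value of $\xi$ on the rectangle through $(x_0,y)$ with free set $F$. For $S=(S_1,\dots,S_n)$, the Fourier coefficients on $\{0,1\}^{nb}$ satisfy
$$\hat\phi(S)=\prod_{i=1}^n\frac{1-\hat\rho(S_i)}2\cdot\mathbf E_F\,\hat\xi_F(S).$$
The function $\xi_F$ does not depend on the coordinates in $F$, so $\hat\xi_F(S)=0$ unless $F\cap S=\emptyset$. By the Cauchy–Schwarz inequality,
$$(\mathbf E_F\,\hat\xi_F(S))^2\le\Pr[F\cap S=\emptyset]\;\mathbf E_F\,\hat\xi_F(S)^2 .$$
The probability factors over the blocks, so $\hat\phi(S)^2\le\lambda^n\,\mathbf E_F\,\hat\xi_F(S)^2$. Summing over $S$ and averaging over $x_0$ gives $\mathbf E\,\phi^2\le\lambda^n\,\overline{\xi^2}$. ∎

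### 5.2 Frequency Moments

In this subsection $\rho$ flips one uniformly random coordinate, and $f\ge2$. Then $(1-\hat\rho(S))/2=|S|/b$, and
$$\lambda\le\max_{0\le u\le1}u^2(1-u)^f=\frac4{(f+2)^2(1+2/f)^f}\le\frac1{(f+2)^2}.$$
We take $T=(f+2)^{2n}$, so that Lemma 11 applies.

By Rosenthal's inequality [24], a sum $X$ of independent indicators with mean $\mu$ satisfies
$$\mathbf EX^k=O(\mu+\mu^k).\tag{8}$$
In particular, $\|v_Z\|_k=O((mq)^{1/k})$ with probability $0.99$.

**Theorem 12.** *For each $k>2$ there is $c>0$ with the following property. If $d\le c\log m$ and $\Delta\ge m$, then approximating $F_k$ within a factor $2$ on signed streams of length $\mathrm{poly}(m)$ requires $\Omega(2^{cd}m^{1-2/k})$ bits.*

*Proof.* Take $f=2$, so that $T=16^n$ and $q=4^n$. Fix a constant $b\ge8$ for which $\zeta=4^{1-2/k}(1-2/b)^2$ exceeds $1$. Let $n=\lfloor(d-1)/b\rfloor$, except that we take $n=0$ if this is less than $8$. Then $M=\mathrm{poly}(m)$.

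A block with a negative sign contains $x_i$ exactly when its flipped coordinate is free. Hence $X=v_{Y^+-Y^-}(x)$ has mean $t=T2^{-n}(1-2/b)^n$ and variance at most $T$. For $n\ge8$, Chebyshev's inequality gives
$$\Pr[X<t/2]\le4T/t^2\le4(4/9)^n<0.01.$$
For $n=0$ we have $X=t=1$.

Let $Y^0=0$ and $Y^1=\omega(Y^+-Y^-)$, where $\omega=\lceil C(mq)^{1/k}/t\rceil$ and $C$ is a large constant. With probability $0.99$, we have $v_{Z+Y^1}(x)\ge(C/2)(mq)^{1/k}$. Together with the bound on $\|v_Z\|_k$, this gives the threshold required by Lemma 10.

For small $c$ we have $t\le m^{1/k}$, so the ceiling costs only a constant factor. By Lemma 11, condition (5) holds with
$$K=2\omega^2T=O\big((mq)^{2/k}\,T/t^2\big)=O(m^{2/k}\zeta^{-n}).$$
Also $\|Y^1\|_1\le\omega T\le K\le m$. Lemma 10 now gives $\Omega(\zeta^nm^{1-2/k})$ bits. ∎

For positive streams we cannot subtract $Y^-$, so we compare $Y^+$ with $Y^-$ instead.

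**Theorem 13.** *Let $\kappa$ be as in (1). For some $d=O(\log^2m)$ and every $\Delta\ge2$, approximating $F_k$ within a factor $2$ on positive streams of length $2^{O(\log^2m)}$ requires $\Omega(m^{1-1/\kappa})$ bits, even with unit weights.*

*Proof.* Let $f$ attain the maximum in (1), and put $t=T2^{-n}$. Then $t^k/q=T^\kappa$. For a large integer constant $C$, let $n$ be the least integer with $T^\kappa\ge Cm$, and let $b=Cn$. Thus $nb=O(\log^2m)$ and $T=\Theta(m^{1/\kappa})$. Since $\kappa>1$, we have $T\le m$, and so
$$Tq\le mq\le t^k/C.\tag{9}$$

Take $Y^1=Y^+$ and $Y^0=Y^-$. By Lemmas 10 and 11, it suffices to separate their moments. In the estimates below, the implied constants do not depend on $C$.

A draw in which all $n$ signs are positive contains $x$. The number of such draws is binomial with mean $t$. So $\|v_{Z+Y^+}\|_k\ge t/2$ with probability $0.99$.

For the other side, fix $x$ and let $\mu(y)=\Pr[\sigma=-1,\ y\in R]$. Let $\mu_0(z)$ be the probability that block $i$ of a drawn rectangle contains $x_i\oplus z$. Then
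$$\mu_0(0)=\frac{1+f/b}2,\qquad\sum_z\mu_0(z)=2^f,\qquad\mu_0(z)\le\frac{f+1}b\quad(z\ne0).$$
The last bound holds because a given nonzero coordinate of $z$ must be either free or flipped. Using $n/b=1/C$, we get
$$\mu(x)\le\mu_0(0)^n-2^{-n}=O(2^{-n}/C),$$
$$\sum_{y\ne x}\mu(y)^k\le\Big(\mu_0(0)^k+\frac{2^f(f+1)}b\Big)^n-\mu_0(0)^{kn}=O(2^{-kn}/C).$$
Moreover, $\sum_y\mu(y)\le q$. By (8) and (9),
$$\mathbf E\|v_{Y^-}\|_k^k=O\Big(Tq+T^k\sum_y\mu(y)^k\Big)=O(t^k/C).$$
Likewise $\mathbf E\|v_Z\|_k^k=O(t^k/C)$. For large $C$, Markov's inequality gives $\|v_{Z+Y^-}\|_k\le t/10$ with probability $0.98$. The algorithm therefore needs $\Omega(m/T)$ bits. ∎

### 5.3 Maximum Depth

The depth does not charge for volume, so we can afford to leave most coordinates free.

**Theorem 14.** *Let $\eta>0$ be a constant, and let $\alpha\ge1$. For some $d=O(\log^2m)$ and every $\Delta\ge2$, an $\alpha$-approximation of the maximum depth on positive streams of length $2^{O(\log^2m)}$ requires $\Omega(m/(\alpha\log^2m)^{1+\eta})$ bits, even with unit weights.*

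*Proof.* Fix an integer $G\ge2^{1/\eta}$. Let $\nu=\lceil\log2m\rceil$, $b=G\nu$ and $f=b-\nu$. Let $\rho$ be uniform on $\{0,1\}^b$. Then $\hat\rho(S)=0$ for $S\ne\emptyset$, so $\lambda=\nu/(4b)=1/(4G)$.

Put $T=(4G)^n$, $t=(2G)^n$ and $D_0=G\nu^2+10$. Let $n$ be the least integer with $t\ge4\alpha D_0$. Then
$$T=t^{1+1/\log(2G)}=O\big((\alpha\log^2m)^{1+\eta}\big).$$
We may assume $T\le m$, since otherwise the claim is trivial. Then $n\le\nu/2$ and $|\mathcal U|\le2^{G\nu^2}$.

As in Theorem 13, $v_{Z+Y^+}(x)\ge t/2\ge2\alpha D_0$ with probability $0.99$.

A draw with $\sigma=-1$ has a block whose $\nu$ fixed values are uniform. It therefore contains any given point with probability at most $2^{-\nu}$. Given $x$, each value $v_{Z+Y^-}(y)$ is thus a sum of independent indicators with mean at most $1/2+T2^{-\nu}\le1$. It reaches $D_0$ with probability at most $1/D_0!\le2^{-D_0}$. By a union bound, $\|v_{Z+Y^-}\|_\infty<D_0$ with probability $0.99$.

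Lemmas 10 and 11 give $\Omega(m/T)$ bits. ∎

### 5.4 General Sets

Finally, any improvement to the exponent in Theorem 8 must use the geometry of rectangles.

**Theorem 15.** *Approximating $F_k$ within a factor $2$ on positive streams of length $\mathrm{poly}(m)$, whose sets are affine subspaces of $GF(2)^{O(\log m)}$, requires $\Omega(m^{1-1/(k-1)})$ bits.*

*Proof.* Let $q$ be the least power of two with $q^{k-1}\ge Cm$, for a large constant $C$. Let $\mathcal F$ consist of all lines in $2m$ disjoint copies of the plane $GF(q)^2$. Choose a uniform point $x$. Let $Y^1$ consist of $q$ independent uniform lines through $x$. Let $Y^0$ consist of $q$ independent uniform lines in the plane of $x$.

Given $x$, the quantity $\langle\xi,Y^1-Y^0\rangle$ is a sum of $q$ independent differences. Their common mean $\phi(x)$ is an average over the $q+1$ directions. The term for a direction is the value of $\xi$ on the line through $x$, minus the mean of $\xi$ on that parallel class. Given the plane, these terms are centered and pairwise independent. So $\mathbf E\,\phi^2\le\overline{\xi^2}/(q+1)$, and (5) holds with $K=4q+q^2/(q+1)\le5q$.

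We always have $\|v_{Z+Y^1}\|_k^k\ge q^k\ge Cmq$. Given $x$, every point has mean depth at most $3/2$ under $Z+Y^0$. So (8) gives $\mathbf E\|v_{Z+Y^0}\|_k^k=O(mq)$. Markov's inequality and Lemma 10 give $\Omega(m/q)$ bits. ∎
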